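# Quantile classifiers that never lose to a coin toss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a directional quantile classifier is always at least as accurate as a coin toss when the populations are known. It is if it uses a single direction, or two medians, and in no other case. We then determine the classifiers that have this guarantee at every cut-off. For a location-scale equivariant distance that is either convex or a proper scoring rule, the guarantee holds if and only if the distance is an optimal transport potential towards one fixed reference distribution. This characterises Monge–Kantorovich quantiles by a property of classification and, on the line, characterises weighted quantile losses. We also show that the worst-case accuracy of the median classifier in dimension $p$ is $p^{-(1/2+o(1))p}$.

## 1. Introduction

A quantile classifier assigns an observation to the population whose quantiles are nearest to it. Hall, Titterington and Xue (2009) used componentwise medians, and Hennig and Viroli (2016) allowed an arbitrary level. Lai and McLeod (2020) and Berrettini, Hennig and Viroli (2024) added weights and variable-specific parameters. Farcomeni, Geraci and Viroli (2020) replaced the coordinates by general projections, using the directional quantiles of Kong and Mizera (2012). Their directional quantile classifier (DQC) adds up quantile losses over several levels and directions.

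The DQC is tuned through a comparison of means: on average, an observation is closer to its own population than to another one. Its error rate, however, depends on a comparison of probabilities. The available guarantees concern a single level on a single projection, special models, the consistency of tuning parameters, or a diverging number of variables. They leave open a basic question. Can the classifier do worse than guessing, even with known populations? If so, which classifiers of its kind cannot?

We answer both questions. Apart from one exception, combining two or more directions can make the DQC worse than a coin toss. The cause is that the distribution of the gradient of its loss changes with the population. Our main result, Theorem 2, shows that this is the only possible cause in a large class of minimum-distance classifiers. The ROC curve stays on or above the diagonal for all populations exactly when that gradient has a fixed distribution. The gradient is then a Monge–Kantorovich rank in the sense of Chernozhukov et al. (2017). We assume no particular form for the distance and no continuity in the population.

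The sufficiency half of Theorem 2 is a form of the comparison principle for the Monge–Ampère equation (Gutiérrez, 2001). Léger and Sylvestre (2025) prove comparison principles for general Kantorovich potentials. The converse is, to our knowledge, new. Ekeland, Galichon and Henry (2012) characterise the associated maximal correlation functionals by different axioms, which concern sums of risks. Our proof borrows an idea from Gul and Pesendorfer (2006), who represent a random choice rule by showing that its probabilities depend only on normal cones and add up under Minkowski sums. They are given the choice rule and its axioms. Here the rule has to be constructed from the classifier, and its properties proved. The different problem of beating chance with one training observation per class is studied by Bleakley and Ramdas (2026).

Section 2 defines the classifiers, and Section 3 states the results. Section 4 works out an example, and Section 5 concludes. The proofs are in Appendix A.

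## 2. Methods

### 2.1. Notation and definitions

Let $\mathcal P$ be the set of distributions on $\mathbb R^p$ with a finite first moment. If $X\sim F$, then $aF+b$ denotes the law of $aX+b$. Let $\rho_\theta(z)=z\{\theta-I(z<0)\}$, and let $Q_F(\theta;u)$ be the $\theta$-quantile of $u^\top X$, taking the midpoint when it is not unique. Given levels $\theta_s\in(0,1)$, unit vectors $u_s$ and weights $\omega_s>0$, the DQC measures the distance from $y$ to $F$ by

$$D_F(y)=\sum_{s=1}^S\omega_s\,\rho_{\theta_s}\{u_s^\top y-Q_F(\theta_s;u_s)\}.\tag{1}$$

The pairs $(\theta,u)$ and $(1-\theta,-u)$ give the same term. We therefore assume that parallel directions are equal and that identical terms have been merged.

In general, a *distance* assigns to each $F\in\mathcal P$ a continuous function $D_F:\mathbb R^p\to\mathbb R$ of at most linear growth, such that

$$D_{aF+b}(ay+b)=aD_F(y),\qquad a>0,\ b\in\mathbb R^p.\tag{2}$$

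It is *convex* if every $D_F$ is convex. It is *proper* if $\int D_F\,dF\le\int D_G\,dF$ for all $F,G\in\mathcal P$ (Gneiting and Raftery, 2007). The distance (1) is both.

For populations $F^{(1)}$ and $F^{(2)}$, the discrepancy is $d=D_{F^{(2)}}-D_{F^{(1)}}$. The classifier with cut-off $c$ chooses the first population if $d(y)>c$ and the second if $d(y)<c$, and breaks ties by a fair coin. With equal priors, its accuracy is

$$\psi(c)=\frac12+\frac14\int\operatorname{sign}(d-c)\,d(F^{(1)}-F^{(2)}).$$

The usual cut-off is zero, while other values trade one type of error against the other. We call the distance *safe* if $\psi(c)\ge1/2$ for every $c$ and every pair of populations. Equivalently,

$$F(D_G-D_F>c)\ \ge\ G(D_G-D_F>c)\qquad\text{for all }F,G\in\mathcal P,\ c\in\mathbb R.\tag{3}$$

Indeed, the two conditions agree at cut-offs where ties have probability zero, and extend to the others by one-sided limits. Thus safety means that the ROC curve never falls below the diagonal.

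### 2.2. Transport classifier

For a continuous function $\varphi$, convex or not, put

$$\varphi^*(v)=\sup_y\{v^\top y-\varphi(y)\},\qquad \partial\varphi(x)=\{v:\varphi(x)+\varphi^*(v)=v^\top x\}.$$

Let $\nu$ be a compactly supported distribution on $\mathbb R^p$. A continuous $\varphi$ of at most linear growth is a *$\nu$-potential* of $F$ if there are $X\sim F$ and $V\sim\nu$ with $V\in\partial\varphi(X)$ almost surely. It is *normalised* if $\int\varphi^*\,d\nu=0$, which can be arranged by adding a constant. A *transport distance* with reference $\nu$ is a distance such that $D_F$ is a $\nu$-potential of $F$ for every $F$.

Write $M(F)=\max \mathrm E(V^\top X)$, the maximum being over couplings of $\nu$ and $F$. Since $\varphi(x)+\varphi^*(v)\ge v^\top x$, a $\nu$-potential of $F$ satisfies

$$M(G)\le\int\varphi\,dG+\int\varphi^*\,d\nu\quad(G\in\mathcal P),\qquad\text{with equality at }G=F.\tag{4}$$

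In particular, $V\in\partial\varphi(X)$ under every optimal coupling.

Transport distances exist for every $\nu$. An optimal coupling is concentrated on a cyclically monotone set, and this yields a potential that is a supremum of affine functions with slopes in the support of $\nu$ (Villani, 2009, Theorem 5.10). Such a potential is convex and Lipschitz. Choose a normalised one for each $F$ with $\mathrm EX=0$ and $\mathrm E\|X\|=1$, set $D_{\delta_0}(y)=\max_{v\in\operatorname{supp}\nu}v^\top y$, and extend by (2). If $\nu$ has mean zero, the extension preserves normalisation. For finitely supported $F$ and $\nu$, a potential is found by linear programming.

## 3. Theoretical results

We first give a sufficient condition for safety and then show that it is necessary. The last two subsections treat the DQC at its usual cut-off.

### 3.1. A sufficient condition

**Lemma 1.** *If $D_{F^{(k)}}$ is a $\nu_k$-potential of $F^{(k)}$ for $k=1,2$, then for every $c$*
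$$\psi(c)\ge\tfrac12-\tfrac12\sup_E|\nu_1(E)-\nu_2(E)|.$$

**Theorem 1.** *Every transport distance is safe. Moreover:*

*(a) Given $K$ populations and constants $c_k$, assign $y$ to the smallest $k$ minimising $D_{F^{(k)}}(y)+c_k$. With equal priors, the accuracy is at least $1/K$.*

*(b) If $\nu$ is absolutely continuous and $F^{(1)}\ne F^{(2)}$, then $\psi(c)>1/2$ for some $c$.*

Lemma 1 also applies to the DQC. For absolutely continuous $F$, the gradient of (1) at $X\sim F$ is

$$V=\sum_s\omega_su_s(\theta_s-B_s),\qquad B_s=I\{u_s^\top X\le Q_F(\theta_s;u_s)\}.\tag{5}$$

So the DQC is no worse than chance whenever $(B_1,\dots,B_S)$ has the same law in both populations. This covers location-scale families and, for the componentwise classifier, populations with a common copula. Directional quantiles fix only the marginal laws of the $B_s$. Fixing a joint law in (5) gives a reference $\nu$, and hence a safe counterpart of any DQC.

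### 3.2. Characterisation of safe classifiers

**Theorem 2.** *Let a distance be convex or proper. Then it is safe if and only if it is a transport distance. The reference $\nu$ is unique: it is the law of $\nabla D_F(X)$, $X\sim F$, for any $F$ with a positive density. A transport distance is proper if and only if all its potentials are normalised, in which case $\nu$ has mean zero.*

On the line, this singles out quantile classifiers.

**Corollary 1.** *Let $p=1$. For every safe and proper distance there is a finite measure $\omega\ge0$ on $(0,1)$ such that*
$$D_F(y)=\int\rho_\theta\{y-Q_F(\theta;1)\}\,\omega(d\theta)\tag{6}$$
*for all $F\in\mathcal P$ with a positive density. Conversely, (6) always defines a safe and proper distance.*

The losses (6) are the quantile-weighted scores of Gneiting and Ranjan (2011). In higher dimensions, averaging (1) uniformly over all levels and directions gives a multiple of the energy score $\mathrm E\|X-y\|-\frac12\mathrm E\|X-X'\|$, where $X'$ is an independent copy of $X$. This is not safe for $p\ge2$. If $F$ is atomless and carried by a line, the gradient at $X$ is almost surely nonzero and parallel to that line, so its law depends on $F$.

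### 3.3. Choice of directions and levels

**Theorem 3.** *Consider the distance (1).*

*(a) If all directions are equal, it is safe.*

*(b) If $S=2$ and $\theta_1=\theta_2=1/2$, then $\psi(0)\ge1/2$ for all populations, but it is not safe.*

*(c) In every other case, there are populations with smooth positive densities for which $\psi(0)<1/2$, however ties are broken.*

*Part (c) remains true if each weight is taken proportional to the difference between the two population means of the corresponding unweighted term of $d$.*

These last weights maximise the separation of the means of $d$ under a unit-norm constraint. That is the criterion of Farcomeni, Geraci and Viroli (2020) for equal priors.

### 3.4. Worst-case accuracy

The median classifier is (1) with the coordinate directions, unit weights and all levels equal to $1/2$. Its accuracy can be far below one half.

**Theorem 4.** *If all levels in (1) equal $1/2$, then $\psi(0)\ge\frac12(S+1)^{-(S+1)/2}$ for all populations. For the median classifier, as $p\to\infty$,*
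$$\inf\psi(0)=p^{-(1/2+o(1))p},$$
*whether the infimum is over all pairs in $\mathcal P$ or over those with smooth positive densities.*

## 4. A worked example

Let $T$ consist of the four vectors in $\{-1,1\}^3$ whose coordinates have product one, and let $\xi$ be uniform on $T$. Take $X^{(1)}=\mathbf 1+2\xi$ and $X^{(2)}=-X^{(1)}$, where $\mathbf 1=(1,1,1)^\top$. The componentwise medians are $\mathbf 1$ and $-\mathbf 1$.

We compare the median classifier with its counterpart obtained from independent $B_s$ in (5), so that $\nu$ is uniform on $\{-1/2,1/2\}^3$. Normalised potentials are

$$D_{F^{(1)}}(y)=\max_{\zeta\in T}\left|\tfrac12\zeta^\top(y-\mathbf 1)-1\right|,\qquad D_{F^{(2)}}(y)=D_{F^{(1)}}(-y).$$

To check this, given $\xi$, let $V=\xi/2$ with probability $1/2$, and $V=-\zeta/2$ with probability $1/6$ for each $\zeta\in T\setminus\{\xi\}$.

**Table 1.** Discrepancies at the four equally likely values of $X^{(1)}$. The signs are reversed for $X^{(2)}$.

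| $y$ | Median | Transport |
|---|---:|---:|
| $(3,3,3)$ | $3$ | $5$ |
| $(3,-1,-1)$ | $-1$ | $1$ |
| $(-1,3,-1)$ | $-1$ | $1$ |
| $(-1,-1,3)$ | $-1$ | $1$ |

The median classifier is wrong three times in four, whereas the transport classifier makes no errors. The failure is not caused by discreteness. Adding small Gaussian noise makes the same medians unique and leaves the error rate arbitrarily close to $3/4$.

## 5. Conclusions

Sums of quantile losses over several directions remain proper, but they lose the stochastic ordering that holds along one direction. Among convex or proper equivariant distances, only transport potentials retain it.

The guarantee concerns the distributions used to build the classifier, and we make no finite-sample claim about test error. The converse uses the fact that the distance is defined for populations with atoms, as it must be if it is to be applied to samples. It also needs all cut-offs, by Theorem 3(b). We do not know whether the assumption "convex or proper" can be removed.

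## Appendix A – Proofs of Theorems

### A.1. Proofs of Lemma 1 and Theorem 1

Write $\varphi_k=D_{F^{(k)}}$, and take $X_k\sim F^{(k)}$ and $V_k\sim\nu_k$ with $V_k\in\partial\varphi_k(X_k)$. Then $\varphi_k^*(V_k)$ is integrable and

$$\varphi_j(X_k)-\varphi_k(X_k)\ge\varphi_k^*(V_k)-\varphi_j^*(V_k),\tag{A.1}$$

with equality exactly when $V_k\in\partial\varphi_j(X_k)$.

Let $E=\{v:\varphi_1^*(v)>\varphi_2^*(v)+c\}$. By (A.1), $V_1\in E$ implies $d(X_1)>c$, and $V_2\notin E$ implies $d(X_2)\le c$. Hence
$$F^{(1)}(d>c)-F^{(2)}(d>c)\ge-\sup_{E'}|\nu_1(E')-\nu_2(E')|.$$
Taking left limits in $c$ gives the same bound for $\{d\ge c\}$. Averaging the two bounds proves Lemma 1, and so transport distances are safe.

For (a), let $E_k$ be the set of $v$ for which $k$ is the smallest maximiser of $\varphi_k^*(v)-c_k$. By (A.1), $X_k$ is correctly classified when $V_k\in E_k$. Finally, $\sum_k\nu(E_k)=1$.

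For (b), suppose $\psi\equiv1/2$. Then $d(X_1)$ and $d(X_2)$ have the same law. By (A.1),
$$\mathrm E\,d(X_1)\ge\int(\varphi_1^*-\varphi_2^*)\,d\nu\ge\mathrm E\,d(X_2),$$
so equality holds and $V_1\in\partial\varphi_2(X_1)$. Thus $X_k$ is a subgradient of the convex function $\varphi_2^*$ at $V_k$, for both $k$. Subgradients are unique outside a Lebesgue null set, so $F^{(1)}=F^{(2)}$. ∎

### A.2. Proof of Theorem 2

Sufficiency is Theorem 1. Assume that the distance is safe, and either convex or proper.

The plan is to prescribe values for $D_F$ at finitely many points and ask which masses $F$ must put there. The mass at a point turns out to be governed by the set of supporting slopes at that point. These masses then fit together into one measure $\nu$.

**Lemma 2.** *Let $F,G\in\mathcal P$.*

*(a) $\int(D_G-D_F)\,d(F-G)\ge0$.*

*(b) There is a constant $L$ such that $D_F$ is $L$-Lipschitz whenever $F$ has full support.*

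*(c) If $F\{x\}>G\{x\}$, and $F\ge G$ as measures outside a finite set $Z$, then some $z\in Z$ satisfies $D_F(z)-D_F(x)\ge D_G(z)-D_G(x)$.*

*Proof.* Part (a) holds because the stochastic ordering (3) implies the ordering of means.

By (2), $h=D_{\delta_0}$ is positively homogeneous, so $h(0)=0$ and $h(y)\le L\|y\|$ for some $L>0$. Apply (3) with $G=\delta_x$ and let $c\uparrow-D_F(x)$. This gives $D_F(y)-D_F(x)\le h(y-x)$ for $F$-almost every $y$. Continuity yields (b).

For (c), the set $E=\{y:(D_G-D_F)(y)\le(D_G-D_F)(x)\}$ satisfies $F(E)\le G(E)$ by (3). Since it contains $x$, it must meet $Z$. ∎

A *menu* $A$ is a nonempty finite set of points $a=(x_a,t_a)\in\mathbb R^p\times\mathbb R$ with distinct *locations* $x_a$. We call $t_a$ the *height* of $a$. A probability vector $P$ on $A$ is identified with the distribution $\sum_aP_a\delta_{x_a}$. Using the device of Minty (1962), we say that $P$ *solves* $A$ if

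$$\sum_{a\in A}(G_a-P_a)\{t_a-D_G(x_a)\}\ge0\quad\text{for every probability vector }G\text{ on }A.\tag{A.2}$$

This is a weak form of the equations $D_P(x_a)=t_a+\text{constant}$. It is preserved under limits of $P$ and of the heights. By (2), translating or dilating a menu does not change its solution vectors.

**Lemma 3.** *Every menu has a solution. Let $P$ solve $A$, and let $a\in A$.*

*(a) If $0\le m<P_a$, there is $F\in\mathcal P$ with a dense set of atoms such that $F\{x_a\}>m$ and $D_F(x_b)-D_F(x_a)\le t_b-t_a$ for all $b\in A$.*

*(b) If $F\in\mathcal P$ and $D_F(x_b)-D_F(x_a)<t_b-t_a$ for all $b\ne a$, then $F\{x_a\}\le P_a$.*

*Proof.* Existence is a case of the theorem of Debrunner and Flor (1964), and we recall the argument. Given $G^1,\dots,G^n$ on $A$, put $N_{kl}=\sum_a(G_a^k-G_a^l)\{t_a-D_{G^k}(x_a)\}$. Lemma 2(a) gives $N_{kl}+N_{lk}\ge0$, so $\lambda^\top N\lambda\ge0$ for every probability vector $\lambda$. By the minimax theorem, $N\lambda\ge0$ for some such $\lambda$. Then $\sum_l\lambda_lG^l$ satisfies (A.2) for $G^1,\dots,G^n$. Compactness gives a solution.

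(a) Choose $\Gamma\in\mathcal P$ with a dense set of atoms that includes every location. Put $F=P+\varepsilon(\Gamma-\delta_{x_a})$, where $0<\varepsilon<P_a-m$. For $b\ne a$, let $G=P+\eta(\delta_{x_b}-\delta_{x_a})$, where $0<\eta<\varepsilon\Gamma\{x_b\}$. Then $F\{x_b\}>G\{x_b\}$ and $F\ge G$ outside $\{x_a\}$. Lemma 2(c) and (A.2) give, in turn,
$$D_F(x_b)-D_F(x_a)\le D_G(x_b)-D_G(x_a)\le t_b-t_a.$$

(b) Suppose $F\{x_a\}>P_a$. Put $P'=(1-\varepsilon)P+\varepsilon\delta_{x_a}$, with $\varepsilon>0$ so small that $F\{x_a\}>P'_a$. For $b\ne a$ with $P_b>0$, let $G=P+\eta(\delta_{x_a}-\delta_{x_b})$, where $0<\eta<\varepsilon P_b$. Then $G_b>P'_b$ and $G\ge P'$ outside $\{x_a\}$. Lemma 2(c) and (A.2) give
$$D_{P'}(x_b)-D_{P'}(x_a)\ge D_G(x_b)-D_G(x_a)\ge t_b-t_a.$$
Now apply Lemma 2(c) to $F$ and $P'$ at $x_a$, with $Z=\{x_b:b\ne a,\ P_b>0\}$. For some such $b$ we obtain $D_F(x_b)-D_F(x_a)\ge t_b-t_a$, a contradiction. ∎

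**Lemma 4.** *If $F$ has a dense set of atoms, then $D_F$ is convex.*

*Proof.* Only the proper case needs proof. The function $H(P)=\int D_P\,dP=\min_G\int D_G\,dP$ is upper semicontinuous on the probability vectors on a menu. Define
$$\mathcal E(A)=\max_P\Big\{H(P)-\sum_aP_at_a\Big\}.$$
Every maximiser solves $A$, because
$$\sum_a(G_a-P_a)t_a\ge H(G)-H(P)\ge\int D_G\,d(G-P).$$
By (2), $\mathcal E(\lambda A+(x,t))=\lambda\mathcal E(A)-t$ for $\lambda>0$, and $\mathcal E\{0\}=0$.

Fix $b=(z,t)$ with $z\ne0$, and let $e=(0,1)$. The functions
$$f(r)=\mathcal E\{-b,0,b+re\},\qquad g(r)=\mathcal E\{0,b+re\}$$
are convex. Where they are differentiable, $-f'$ and $-g'$ are the masses that their maximisers put at $z$.

Let $r<r'$. A solution of $\{-b,0,b+r'e\}$ puts no more mass at $z$ than a solution of $\{0,b+re\}$. Otherwise Lemma 3(a) gives a distribution $G$ with more mass at $z$ than the latter solution and with $D_G(0)-D_G(z)\le-t-r'<-t-r$, contradicting Lemma 3(b). Hence $-f'\le-g'$ almost everywhere.

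As $r\to\infty$, the maximising masses at $z$ tend to zero. Upper semicontinuity then gives $f(r)\to\mathcal E\{-b,0\}$ and $g(r)\to0$. Integrating over $r>0$,

$$\mathcal E\{-b,0,b\}\le\mathcal E\{-b,0\}+\mathcal E\{0,b\}=2\mathcal E\{0,b\}+t=\mathcal E\{-b,b\}.$$

Raising a height cannot increase $\mathcal E$. So, for every $s>0$, a maximiser for $\{-b,b\}$ is also one for $\{-b,se,b\}$. The latter menu therefore has a solution with no mass at location $0$.

Suppose now that $F$ has an atom at $0$ and that $D_F(z)+D_F(-z)<2D_F(0)$. Choose $t$ and $s>0$ such that $D_F(\pm z)-D_F(0)<\pm t-s$. Lemma 3(b) gives $F\{0\}=0$, a contradiction. By translation, the midpoint inequality holds at every atom of $F$. Density and continuity give convexity. ∎

Let $\mathcal V=\{v:\|v\|\le L\}$. The *cell* of $a\in A$ is
$$C(A,a)=\{v\in\mathcal V:\ v^\top x_a-t_a\ge v^\top x_b-t_b\ \text{ for all }b\ne a\}.$$
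The *strict cell* $C^\circ(A,a)$ is defined with strict inequalities.

**Lemma 5.** *Let $P$ solve $A$ and $P'$ solve $A'$. If $P_a>0$, then $C(A,a)$ is nonempty. If $C(A,a)\subseteq C^\circ(A',a')$, then $P_a\le P'_{a'}$.*

*Proof.* Let $0\le m<P_a$ and take $F$ from Lemma 3(a). By Lemmas 2(b) and 4, $D_F$ is convex and $L$-Lipschitz. Hence $\partial D_F(x_a)$ is a nonempty compact subset of $C(A,a)$.

Assume the inclusion, and let $F_\lambda$ be the law of $x_{a'}+\lambda(X-x_a)$, where $X\sim F$. For $b\in A'\setminus\{a'\}$, equation (2) gives, as $\lambda\to\infty$,
$$D_{F_\lambda}(x_b)-D_{F_\lambda}(x_{a'})\longrightarrow\max_{v\in\partial D_F(x_a)}v^\top(x_b-x_{a'})<t_b-t_{a'}.$$
For large $\lambda$, Lemma 3(b) yields $m<F_\lambda\{x_{a'}\}\le P'_{a'}$. Let $m\uparrow P_a$. ∎

**Lemma 6.** *(a) An arbitrarily small change in the heights of a menu makes the diameter of its solution set arbitrarily small.*

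*(b) For any menus $A$ and $B$, there is a probability vector $(R_{ab})$ whose marginals solve $A$ and $B$, and such that $R_{ab}=0$ whenever $C(A,a)\cap C(B,b)=\emptyset$.*

*Proof.* Translate the menus so that each has a point at location $0$. For all but finitely many $\lambda>0$, the points $a+\lambda b$ have distinct locations and form a menu $A+\lambda B$. We use only these $\lambda$. The cell of $a+\lambda b$ is $C(A,a)\cap C(B,b)$, whatever the value of $\lambda$, and likewise for strict cells.

Let $o_{ab}$ be the diameter of the set of masses given to $a+\lambda b$, over all $\lambda$ and all solutions of $A+\lambda B$. Regard it as a function of the vector $\tau\in\mathbb R^q$ of all heights, where $q=|A|+|B|$. If $t_a$ and $t_b$ are both lowered, the new strict cell contains the old cell. By Lemma 5, every new mass is at least every old mass. Hence the values of $o_{ab}$ sum to at most one along any line on which $t_a$ and $t_b$ change equally and the other heights are fixed.

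The grid $\tau+n^{-2}\{1,\dots,n\}^q$ is covered by at most $2n^{q-1}$ such lines. Averaging over it gives perturbed menus $A_n$ and $B_n$ with
$$\sum_{a,b}o_{ab}\le2|A||B|/n.\tag{A.3}$$
Taking $B$ to be a single point proves (a).

Let $R^n$ and $\tilde R^n$ be limit points of solutions of $A_n+\lambda B_n$ as $\lambda\to0$ and $\lambda\to\infty$, respectively. A fixed distribution $G$ on the locations of $A$ is allowed in (A.2) for every $A_n+\lambda B_n$. Since $D_G$ is continuous, passing to the limit shows that the first marginal of $R^n$ solves $A_n$. After dilation by $1/\lambda$, the same argument shows that the second marginal of $\tilde R^n$ solves $B_n$.

By Lemma 5, both vectors vanish on pairs whose cells are disjoint. By (A.3), they have a common limit $R$ along a subsequence. Its marginals solve $A$ and $B$. The condition on cells passes to the limit because $\mathcal V$ is compact. ∎

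**Lemma 7.** *There is a distribution $\nu$ on $\mathcal V$ with the following property. Whenever $P$ solves a menu $B$, there are $b\sim P$ and $V\sim\nu$ with $V\in C(B,b)$ almost surely.*

*Proof.* Take a finite $1/(2k)$-net of $\mathcal V$ and give each of its points $w$ the height $\|w\|^2/2$. The cells are then Voronoi cells. By Lemma 6(a), a small change of heights gives a menu $A_k$ with two properties: each cell lies within $1/k$ of its location, and any two solutions are within $1/k$ in total variation. Choose a solution of each $A_k$, and let $\nu$ be a weak limit of these distributions along a subsequence.

Call a probability vector on $B$ *feasible* if it admits a coupling as in the statement. Feasible vectors form a compact convex set. Apply Lemma 6(b) to $A_k$ and $B$, and take a limit along a further subsequence. This shows that every menu has at least one feasible solution.

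Now let $P$ be any solution of $B$, and let $\beta\in\mathbb R^B$. For $s>0$, let $P^s$ be a feasible solution of the menu with heights $t_b-s\beta_b$. Use $G=(P+P^s)/2$ in (A.2) for both menus and add the inequalities. The result is $\beta^\top P\le\beta^\top P^s$. Any limit point of $P^s$ as $s\downarrow0$ is feasible for $B$. So no linear functional separates $P$ from the feasible set, and $P$ is feasible. ∎

*Passage to general populations.* Define $M$ using this $\nu$. It is $L$-Lipschitz for the Wasserstein distance $W_1$. Fix $F\in\mathcal P$ and a finitely supported $G$. We claim that

$$M(G)-M(F)\le\int D_F\,d(G-F).\tag{A.4}$$

Take finitely supported $F_n\to F$ in $W_1$, and put $P=(1-\varepsilon)F_n+\varepsilon G$ with $0<\varepsilon<1$. Let $P_\eta=(1-\eta)P+\eta\Gamma$, where $\Gamma$ is standard Gaussian. By Lemma 2(b), along a sequence $\eta\downarrow0$ the functions $D_{P_\eta}-D_{P_\eta}(0)$ converge locally uniformly to an $L$-Lipschitz function $\varphi$. Lemma 2(a) and dominated convergence give

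$$\int(\varphi-D_{G'})\,d(G'-P)\ge0\qquad\text{for all }G'\in\mathcal P.\tag{A.5}$$

So $P$ solves the menu formed by the graph of $\varphi$ over its support $Y$. Since $G$ is carried by $Y$, Lemma 7 gives
$$M(G)-\int\varphi\,dG\le\int\max_{y\in Y}\{v^\top y-\varphi(y)\}\,\nu(dv)\le M(P)-\int\varphi\,dP.$$
That is, $M(G)-M(P)\le(1-\varepsilon)\int\varphi\,d(G-F_n)$. Also, (A.5) with $G'=F$ gives
$$\varepsilon\int\varphi\,d(G-F_n)\le\int D_F\,d(P-F)+L\,W_1(F_n,F).$$
Combine these two inequalities, let $n\to\infty$, and then let $\varepsilon\downarrow0$. This proves (A.4).

For any finite set $Y$, apply (A.4) to the law $G$ of a maximiser of $V^\top y-D_F(y)$ over $Y$, where $V\sim\nu$. Letting $Y$ increase to a dense set gives, by monotone convergence,
$$\int D_F^*\,d\nu\le M(F)-\int D_F\,dF.$$
Under an optimal coupling, the nonnegative variable $D_F(X)+D_F^*(V)-V^\top X$ thus has mean at most zero. Hence $D_F$ is a $\nu$-potential of $F$.

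*Uniqueness and normalisation.* If $F$ has a positive density, then $D_F$ is Lipschitz and so differentiable almost everywhere. Thus $V=\nabla D_F(X)$, which identifies $\nu$.

If all potentials are normalised, (4) gives $\int D_F\,dF=M(F)\le\int D_G\,dF$, which is propriety. Conversely, assume propriety, and put $H(F)=\int D_F\,dF$ and $F_r=(1-r)F+rG$. By propriety and (4), both $H(F_r)$ and $M(F_r)$ have the supergradient $\int D_{F_r}\,d(G-F)$ at every $r\in[0,1]$. Their increments therefore agree, so $M(F)-H(F)=\int D_F^*\,d\nu$ does not depend on $F$. At $F=\delta_x$ it equals $x^\top\mathrm EV$. Hence $\mathrm EV=0$ and the constant is zero. ∎

### A.3. Proof of Corollary 1

Denote the right side of (6) by $\varphi_F$. Its integrand is at most $\mathrm E|X|+\mathrm E|X-y|$, so $\varphi_F$ is finite and Lipschitz. Write $X=F^{-1}(U)$ with $U$ uniform, and set
$$J(t)=\int\{\theta-I(t\le\theta)\}\,\omega(d\theta).$$
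Almost surely, $\theta-I(U\le\theta)$ is a subgradient at $X$ of the loss at level $\theta$, and that loss equals $\{\theta-I(U\le\theta)\}\{X-Q_F(\theta;1)\}$. Hence $J(U)\in\partial\varphi_F(X)$ and $\mathrm E\varphi_F(X)=\mathrm E\{J(U)X\}$. So $\varphi_F$ is a normalised potential for the law of $J(U)$, which does not depend on $F$. This proves the converse statement.

Given a safe and proper distance, let $\omega$ be the Stieltjes measure of the quantile function of its reference $\nu$. That quantile function and $J$ have the same increments, and both have mean zero. Hence $J(U)\sim\nu$. By (4), $D_F$ and $\varphi_F$ share a subgradient at $F$-almost every point. If $F$ has a positive density, both are Lipschitz and so differ by a constant. Normalisation makes it zero. ∎

### A.4. Proof of Theorem 3

*Positive statements.* For (a), apply the first paragraph of Section A.3 to $u^\top X$, with $U$ its randomised probability integral transform. The distance is a transport distance whose reference is the law of $J(U)u$.

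When $\theta_s=1/2$, the $s$th term of $d$ lies in $[-w_s,w_s]$, where
$$w_s=\tfrac12\omega_s\,|Q_{F^{(1)}}(1/2;u_s)-Q_{F^{(2)}}(1/2;u_s)|.$$
Under $F^{(1)}$ it equals $w_s$ with probability at least $1/2$. So, randomising if necessary, there are fair signs $\xi_s$, possibly dependent, with

$$d(X^{(1)})\ge w^\top\xi.\tag{A.6}$$

The same holds for $-d(X^{(2)})$. For $S=2$, the sign of $w^\top\xi$ is $\xi_1$, $\xi_2$, $(\xi_1+\xi_2)/2$ or $0$, depending on $w$. It has mean zero in each case, so $\psi(0)\ge1/2$ in (b).

*A perturbation.* Let $F$ have a positive density $f$ that is a Gaussian density plus a smooth compactly supported function. Put $q_s=Q_F(\theta_s;u_s)$ and $I_s(y)=I(u_s^\top y\le q_s)$. The hyperplanes $\Pi_s=\{u_s^\top y=q_s\}$ are distinct. Hence $1,I_1,\dots,I_S$ are linearly independent on the open regions into which these hyperplanes cut the space.

Suppose that
$$g=\sum_sb_s(I_s-\theta_s)-c$$
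vanishes on no region, and that $\operatorname{sign}g$ is outside the span of $1,I_1,\dots,I_S$. Choose smooth functions $\kappa,\kappa_1,\dots,\kappa_S$, with integral zero and compact support away from the hyperplanes, such that
$$\int I_s\kappa=0,\qquad\int\kappa\operatorname{sign}g>0,\qquad\int I_r\kappa_s=I(r=s).$$
Scale $\kappa$ so that $f+\kappa>0$. With $q_s^\varepsilon=q_s+\varepsilon b_s/\omega_s$, define

$$f_\varepsilon=f+\kappa+\sum_s\{\theta_s-F(u_s^\top y\le q_s^\varepsilon)\}\kappa_s.\tag{A.7}$$

For small $\varepsilon>0$, this is a smooth positive density with directional quantiles $q_s^\varepsilon$. For the populations $f$ and $f_\varepsilon$, we have $d-\varepsilon c=\varepsilon g$ outside slabs of width $O(\varepsilon)$. Therefore, however ties are broken,
$$\psi(\varepsilon c)\longrightarrow\frac12-\frac14\int\kappa\operatorname{sign}g<\frac12.$$

*Choice of $g$.* Any combination of $1,I_1,\dots,I_S$ has the same jump across almost every point of $\Pi_1$. So the span condition holds if, near some point of $\Pi_1\cap\Pi_2$, the sign of $g$ singles out one of the four quadrants. There are three cases.

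1. Some level differs from $1/2$. Relabel so that $\theta_1\ne1/2$ and $u_2\ne u_1$. Replacing $(I_s,\theta_s)$ by $(1-I_s,1-\theta_s)$ only changes the sign of $b_s$, so we may assume $\theta_1,\theta_2\ge1/2$. Take $g=I_1+I_2-\theta_1-\theta_2$, for which $c=0$.
2. All levels are $1/2$ and $S\ge3$. Start from the standard Gaussian and move only $q_3$, using (A.7) with $\kappa=0$. Take the result as $F$. The origin then lies in $\Pi_1\cap\Pi_2$ but not in $\Pi_3$. Take $g=I_1+I_2+I_3-3/2$, for which $c=0$.
3. Both levels are $1/2$ and $S=2$. Take $g=I_1+I_2-3/2$, for which $c=1/2$.

The first two cases prove (c), and the third completes (b).

*Optimised weights.* Use $q_s^\varepsilon=q_s+\varepsilon\alpha_s$ in (A.7). Let $G_s$ and $G_s^\varepsilon$ be the distribution functions of the $s$th projection in the two populations, and let $\gamma_s=G_s'(q_s)>0$. Their difference is constant between $q_s$ and $q_s^\varepsilon$. The $s$th weight is thus proportional to
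$$\int_{q_s}^{q_s^\varepsilon}\{G_s(z)-G_s^\varepsilon(z)\}\,dz=\varepsilon^2\alpha_s^2\{\gamma_s+o(1)\}.$$
With $\alpha_s=(b_s/\gamma_s)^{1/3}$ and $c=0$, the discrepancy is a positive multiple of $g+o(1)$ outside the slabs. The same limit follows. ∎

### A.5. Proof of Theorem 4

By (A.6) and its analogue for the second population, $\psi(0)\ge\frac12\min\Pr(w^\top\xi\ge0)$, where the minimum is over mean-zero laws on $\{-1,1\}^S$. This is a linear programme with $S+1$ equality constraints and coefficients $\pm1$. At a vertex, Cramer's rule and Hadamard's inequality show that each nonzero probability is at least $(S+1)^{-(S+1)/2}$. Since $\mathrm E(w^\top\xi)=0$, some support point has $w^\top\xi\ge0$. This proves the lower bound.

For the upper bound we use a theorem of Alon and Vũ (1997): there are invertible $p\times p$ matrices with entries $\pm1$ whose inverses have an entry of absolute value $\chi_p=p^{(1/2+o(1))p}$. Let $\zeta_1,\dots,\zeta_p$ be the rows of such a matrix. Let $\zeta_0\in\{-1,1\}^p$ match the signs of the column of the inverse that contains this entry. Then $\zeta_0=\sum_i\lambda_i\zeta_i$ with $\sum_i|\lambda_i|\ge\chi_p$.

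Change the signs of the rows so that $\zeta_0+\sum_i|\lambda_i|\zeta_i=0$. Let $\xi$ take the values $\zeta_0,\zeta_1,\dots,\zeta_p$ with probabilities proportional to $1,|\lambda_1|,\dots,|\lambda_p|$, so that $\mathrm E\xi=0$. By linear independence, there is $w$ with no zero coordinate such that $w^\top\zeta_i<0$ for all $i\ge1$. Reflecting coordinates, we may take all $w_j>0$. Then $\Pr(w^\top\xi\ge0)\le1/\chi_p$.

Finally, put $X_j^{(1)}=w_j(1+2\xi_j)+\sigma Z_j$, with $Z$ an independent standard Gaussian vector, and $X^{(2)}=-X^{(1)}$. The medians are $w$ and $-w$, so
$$d(y)=\tfrac12\sum_j(|y_j+w_j|-|y_j-w_j|).$$
As $\sigma\downarrow0$, we have $d(X^{(1)})=-d(X^{(2)})\to w^\top\xi$. Hence $\limsup\psi(0)\le1/\chi_p$. ∎

## References

Alon, N. and Vũ, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* **79**, 133–160.

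Berrettini, M., Hennig, C. and Viroli, C. (2024). The quantile-based classifier with variable-wise parameters. arXiv:2404.13589.

Bleakley, K. and Ramdas, A. (2026). Extreme classification: beating chance with one training example from each class. arXiv:2609.20897.

Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* **45**, 223–256.

Debrunner, H. and Flor, P. (1964). Ein Erweiterungssatz für monotone Mengen. *Arch. Math.* **15**, 445–447.

Ekeland, I., Galichon, A. and Henry, M. (2012). Comonotonic measures of multivariate risks. *Math. Finance* **22**, 109–132.

Farcomeni, A., Geraci, M. and Viroli, C. (2020). Directional quantile classifiers. arXiv:2009.05007.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.* **102**, 359–378.

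Gneiting, T. and Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. *J. Bus. Econom. Statist.* **29**, 411–422.

Gul, F. and Pesendorfer, W. (2006). Random expected utility. *Econometrica* **74**, 121–146.

Gutiérrez, C. E. (2001). *The Monge–Ampère Equation*. Birkhäuser.

Hall, P., Titterington, D. M. and Xue, J.-H. (2009). Median-based classifiers for high-dimensional data. *J. Amer. Statist. Assoc.* **104**, 1597–1608.

Hennig, C. and Viroli, C. (2016). Quantile-based classifiers. *Biometrika* **103**, 435–446.

Kong, L. and Mizera, I. (2012). Quantile tomography: using quantiles with multivariate data. *Statist. Sinica* **22**, 1589–1610.

Lai, Y. and McLeod, I. (2020). Ensemble quantile classifier. *Comput. Statist. Data Anal.* **144**, 106849.

Léger, F. and Sylvestre, M. (2025). A comparison principle for variational problems: with application to optimal transport. arXiv:2506.18884.

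Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29**, 341–346.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
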